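# FROM EDGES TO GROUPS: THE SHARP MARGIN EXPONENT OF SCREENED WARD COARSENING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Group detection by learned graph coarsening trains an embedding to separate a group's boundary edges from its internal edges, and then merges blocks greedily under a screened Ward score. We ask how large the ratio between boundary and internal edge scores must be to guarantee that the group becomes a supernode. The answer is stretched-exponential in the number of nodes $N$, and we determine the exponent. For screening parameter $\tau$, let $p_\tau$ solve $(p-1)(1+\tau)^p=1$ and put $\theta_\tau=1-1/p_\tau$. A ratio of $\exp(CN^{\theta}\operatorname{vol}(\mathcal S)^{1/2-\theta})$ guarantees recovery of a group $\mathcal S$ for every $\theta>\theta_\tau$ and for no $\theta<\theta_\tau$. At $\tau=1/2$, a two-node group in a bounded-degree tree can be missed although its boundary edge initially scores $\exp(N^{0.31})$ times its internal edge. The upper bound rests on an extension of Doob's maximal inequality to screened projections on undirected graphs, whose critical exponent is exactly $p_\tau$. If the score is used without deflation, a ratio of $O(\log^2N)$ suffices for groups of bounded volume.

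## 1 INTRODUCTION

Anonymous (2027) detect groups such as fraud rings by learning a target subspace and coarsening the graph until the groups appear as supernodes. The two stages work on different objects. Training looks at single edges, and rewards contrast across a group's boundary and agreement inside it. The coarsener looks at blocks, and its score is *deflated* against the whole current partition. A merge far from a group therefore changes the scores inside the group.

Their recovery theorem connects the stages through two global properties of the target, capture and confusability. Their empirical diagnosis (App. E.3 of that paper) uses something simpler: whether boundary edges score higher than internal edges before any merge. They note that perfect separation is not necessary for recovery. We ask whether it is sufficient, and by what margin.

One might expect a margin depending only on the group, since screening makes the effect of each merge decay with distance. This is false. Many weak effects can pull in the same direction and raise the score of an internal edge. A higher score lets more expensive outside merges go first, and these pull harder. Our contributions are:

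- **A maximal inequality.** Screened projections along any hierarchy satisfy a Doob-type $L^p$ inequality for $p_\tau<p\le2$. No such inequality holds for $p<p_\tau$.
- **Pointwise error.** Merges of score at most $t$ move a node's embedding by at most $\sqrt t\,N^{\theta_\tau+o(1)}$. The existing energy bound gives $O(\sqrt{tN})$.
- **Recovery from edge scores.** We give a recovery condition that involves only the initial scores of edges touching the group, and prove that its exponent is optimal.
- **The cost of deflation.** For groups of bounded volume, the undeflated score needs only a polylogarithmic margin.

## 2 RELATED WORK

**Coarsening for group detection.** Restricted spectral approximation (Loukas, 2019) controls coarsening error in an energy norm. Anonymous (2027) introduce the screened geometry and both scores studied here. Their Theorem 11 guarantees recovery when the target nearly contains the group's indicator. Our condition makes no assumption on capture, and a one-dimensional target can satisfy it for any number of disjoint groups. That contraction is a rank-one update appears in their Lemma 20 and, for the Laplacian pseudoinverse, in Bravo-Hermsdorff & Gunderson (2019).

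**Ward's method.** For the Euclidean method of Ward (1963), Großwendt et al. (2019) prove recovery when cluster centers are well separated and cluster sizes are balanced. With adjacency constraints, merge costs need not be monotone (Ferligoj & Batagelj, 1982; Randriamihamison et al., 2019). In these settings a merge does not alter the score of two other blocks, so the long-range feedback studied here is absent.

**Maximal inequalities and PageRank.** Doob's inequality (Doob, 1953) has analogues for powers of one reversible operator (Stein, 1961) and for spline projections (Passenbrunner & Shadrin, 2014). Our test functions follow its pathwise proof (Acciaio et al., 2013); the new ingredient is a potential on edges. Our lower bound is modeled on the extremizers of Hardy's inequality (Hardy et al., 1934). Its closest relative is the construction of Jayaram et al. (2024), who steer PageRank mass through a directed tree by inserting edges in depth-first order. Here the graph is undirected, the updates are contractions, and the greedy algorithm must choose the order itself.

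## 3 PRELIMINARIES AND PAPER ROADMAP

**Graph and screened geometry.** Let $(\mathcal V,\mathcal E,W)$ be a connected undirected weighted graph on $N$ nodes. With self-loops added, the degrees are $\tilde d_u=1+\sum_vW_{uv}\ge1$, and $\operatorname{vol}(B)=\sum_{u\in B}\tilde d_u$. A *group* is a connected proper subset $\mathcal S$ with at least two nodes. Fix $\tau>0$. For functions on $\mathcal V$, put $\|f\|_p^p=\sum_u\tilde d_u|f(u)|^p$ and

$$\langle f,g\rangle_M=\sum_{e\in\mathcal E}W_e\,\nabla_ef\,\nabla_eg+\tau\sum_u\tilde d_uf(u)g(u),\tag{1}$$

where $\nabla_ef=f(u)-f(v)$ for $e=(u,v)$. This is the screened inner product of the signals $\widetilde D^{1/2}f$ and $\widetilde D^{1/2}g$. It satisfies

$$\|\mathbf 1_B\|_M^2\le(1+\tau)\operatorname{vol}(B),\qquad \langle f,g\rangle_M\le0\ \text{ if } f,g\ge0\text{ have disjoint supports}.\tag{2}$$

**Hierarchies.** A *hierarchy* $\mathcal P_0,\mathcal P_1,\dots$ starts from singletons and merges two adjacent blocks at each step. Our subscripts count merges. Let $\mathcal A_k$ be the space of functions constant on the blocks of $\mathcal P_k$, and let $Q_k$ be the $M$-orthogonal projector onto it. The $k$th merge eliminates the $M$-unit vector $h_k\in\mathcal A_{k-1}$ that is $M$-orthogonal to $\mathcal A_k$.

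A $q$-dimensional target is given by an embedding $F:\mathcal V\to\mathbb R^q$ with $M$-orthonormal coordinates. Writing $F_k=Q_kF$, we have

$$F_{k-1}=F_k+h_ka_k,\qquad a_k=\langle F,h_k\rangle_M\in\mathbb R^q.\tag{3}$$

**Ward score.** The score of the $k$th merge is the squared Euclidean norm $|a_k|^2$ (Anonymous, 2027, Eq. 17). The *Ward hierarchy* always takes a merge of minimum score, with ties broken arbitrarily.

Suppose an edge $e$ joins blocks $A\ne B$ of $\mathcal P_k$. Merging them leaves the kernel of $\nabla_e$ in $\mathcal A_k$, so it eliminates the normalized Riesz representative of $\nabla_e$. Its score is therefore

$$s_k(e)=\frac{|\nabla_eF_k|^2}{R_k(e)},\qquad R_k(e)=\max_{0\ne f\in\mathcal A_k}\frac{(\nabla_ef)^2}{\|f\|_M^2}.\tag{4}$$

If this merge is performed, then $R_k(e)=(\nabla_eh_{k+1})^2$. Eqs. 1 and 2 give

$$\frac1{(1+\tau)\min\{\operatorname{vol}A,\operatorname{vol}B\}}\le R_k(e)\le\min\Big\{\frac1{W_e},\frac2\tau\Big\}.\tag{5}$$

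**Definition 1.** A group has *margin* $\Gamma$ if $s_0(e')>\Gamma s_0(e)$ for every boundary edge $e'$ and every internal edge $e$. It is *recovered* if it is a block of some partition in the Ward hierarchy.

**Critical exponent.** Define $p_\tau\in(1,2)$ and $\theta_\tau\in(0,1/2)$ by

$$(p_\tau-1)(1+\tau)^{p_\tau}=1,\qquad\theta_\tau=1-1/p_\tau.\tag{6}$$

Then $\theta_\tau\to1/2$ as $\tau\to0$, and $\tau\theta_\tau\to1$ as $\tau\to\infty$. Throughout, $c$ and $C$ denote positive constants that depend only on $\tau$ and the exponent $\theta$.

**Paper roadmap.** Sec. 4 bounds how far an arbitrary hierarchy can move the embedding. Sec. 5 derives the sufficient margin and the matching lower bound. Sec. 6 treats the undeflated score. All proofs are in App. A.

## 4 STABILITY OF SCREENED PROJECTIONS

### 4.1 Maximal Inequality: Controlling All Levels at Once

For a function $g$, let $G_kg$ be the unique element of $\mathcal A_k$ with

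$$\langle G_kg,\psi\rangle_M=\sum_u\tilde d_u\,g(u)\psi(u)\qquad\text{for all }\psi\in\mathcal A_k.\tag{7}$$

The *screened response* $\ell$ of Anonymous (2027) is determined by $F=G_0\ell$, and then $F_k=G_k\ell$. For $g\ge0$, the function $G_kg$ is proportional to a degree-normalized personalized PageRank vector of the coarse graph.

**Theorem 2.** *Let $p_\tau<p\le2$. For every graph, hierarchy and function $g$,*

$$\Big\|\max_k|G_kg|\Big\|_p\le\frac p{p-1}\cdot\frac{\|g\|_p}{1+\tau-(p-1)^{-1/p}}.$$

As $\tau\to\infty$, the operator $\tau G_k$ tends to block averaging, and the theorem becomes Doob's inequality with its optimal constant.

The routine approach is to expand $G_k$ in a Neumann series and apply Doob's inequality to each term. This requires $p>1+1/\tau$, so it gives nothing below $p=2$ when $\tau\le1$. Theorem 2 uses the symmetry of $W$ to go below $2$ for every $\tau$.

### 4.2 Drift: Controlling a Single Node

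**Theorem 3.** *Let $\theta_\tau<\theta\le1/2$. In any hierarchy, if $v\in B\in\mathcal P_j$, then*

$$\sum_{k>j}|h_k(v)|\le C\big(N/\operatorname{vol}(B)\big)^\theta.$$

Taking $j=0$ and using Eq. 3 gives a guarantee for coarsening stopped at a score threshold.

**Corollary 4.** *For such $\theta$, if each of the first $k$ merges has score at most $t$, then $|F(v)-F_k(v)|\le C\sqrt t\,(N/\tilde d_v)^\theta$ for every node $v$.*

The bound does not depend on $q$. Summing the scores, as in Prop. 8 of Anonymous (2027), yields only the case $\theta=1/2$.

## 5 EXACT GROUP RECOVERY FROM AN EDGE MARGIN

### 5.1 A Sufficient Margin

While an internal edge remains uncontracted, its score bounds the score of every merge performed. Its own growth is thus proportional to its current size, at a total rate that Theorem 3 controls.

**Theorem 5.** *Let $\theta_\tau<\theta<1/2$. There is a constant $C$ such that, for every graph and target, every group $\mathcal S$ with margin*

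$$\exp\big(CN^\theta\operatorname{vol}(\mathcal S)^{1/2-\theta}\big)$$

*is recovered.*

### 5.2 A Matching Lower Bound

Let $p^\circ_\tau>1$ solve $\zeta(p)=1+(1+\tau)^p$, where $\zeta$ is the Riemann zeta function, and put $\theta^\circ_\tau=1-1/p^\circ_\tau$. Since $2^{1-p}<(p-1)(\zeta(p)-1)<1$, we have $\theta^\circ_\tau<\theta_\tau$, and their ratio tends to one as $\tau\to\infty$.

**Theorem 6.** *Let $0<\theta<\theta_\tau$. There is a sequence of weighted trees, targets and two-node groups $\mathcal S$, with $N/\operatorname{vol}(\mathcal S)\to\infty$, in which $\mathcal S$ has margin*

$$\exp\big(cN^\theta\operatorname{vol}(\mathcal S)^{1/2-\theta}\big)$$

*and is not recovered. One may require either that all weights are positive integers or that $q\le C\log N$. If $\theta<\theta^\circ_\tau$, one may also require that all weights and numbers of neighbors are at most $C$.*

**Corollary 7.** *If $0<\theta<\theta_\tau$ and $p=1/(1-\theta)$, then none of Theorem 2, Theorem 3, Corollary 4 and Theorem 5 holds with a constant depending only on $\tau$ and $\theta$.*

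Table 1 lists the exponents at the screening values used in the experiments of Anonymous (2027).

| $\tau$ | $0.5$ | $16$ | $32$ |
|---|---|---|---|
| Sharp exponent $\theta_\tau$ | 0.349 | 0.0485 | 0.0268 |
| Bounded-degree lower bound $\theta^\circ_\tau$ | 0.313 | 0.0476 | 0.0265 |

Table 1: Margin exponents, rounded.

## 6 COARSENING WITHOUT DEFLATION

As a tool in their analysis, Anonymous (2027) also define the *raw score*

$$s^{\rm raw}(A,B)=\frac{|\bar\ell_A-\bar\ell_B|^2}{\|\mathbf 1_A/\operatorname{vol}A-\mathbf 1_B/\operatorname{vol}B\|_M^2},$$

where $\bar\ell_A$ is the degree-weighted mean response on $A$. Define the *raw margin* as in Definition 1, with this score in place of $s_0$.

**Proposition 8.** *Greedy merging of adjacent blocks by raw score forms, as a block, every group with raw margin $2\big((1+2/\tau)\,|\mathcal S|\operatorname{vol}(\mathcal S)(1+\ln N)\big)^2$.*

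A raw margin gives no guarantee for the deflated score. On the unweighted four-node path, take $\mathcal S=\{1,2\}$ and $F\propto(\epsilon,0,0,1)$. The raw margin tends to infinity as $\epsilon\to0$. Yet the boundary edge is the only edge with $s_0=0$, so it is contracted first. Since the training objective of Anonymous (2027) separates responses, its worst-case guarantee belongs with the raw score.

**Conclusion.** Edge separation guarantees recovery by screened Ward coarsening, but only at a stretched-exponential margin with critical exponent $\theta_\tau$. We do not settle the endpoint $\theta=\theta_\tau$. For groups of bounded volume, we locate the exponent only in $[\theta^\circ_\tau,\theta_\tau]$. Our hard targets are adversarial, and the results do not say how often learned targets behave this way.

## AI USE STATEMENT

This paper, including its proofs, was written by an AI system. It reports no experiments, and the proofs have not been machine-checked.

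## A PROOFS

### A.1 Proof of Theorem 2

Let $1<p\le2$ and $\gamma=(p-1)^{-1/p}\ge1$. For $x,y\ge0$, define

$$\varphi(x)=\frac{x^{p-1}}{p-1},\qquad J(x,y)=\frac{x^p+y^p}p-\max(x,y)\,\varphi(\min(x,y)).$$

**Lemma 9.** *We have $J(x,y)\ge-(\gamma-1)(x^p+y^p)/p$. Moreover, for $0\le x'\le x$ and $0\le y'\le y$,*

$$J(x,y)-J(x',y')\le(x-y)\big[(\varphi(x)-\varphi(x'))-(\varphi(y)-\varphi(y'))\big].$$

*Proof.* Apply Young's inequality to $\kappa x$ and $y^{p-1}/\kappa$, with $\kappa^p=(p-1)^{1-1/p}$. It gives $x\varphi(y)\le\gamma(x^p+y^p)/p$, which proves the first claim.

For the second, assume by continuity that $x',y'>0$ and $D:=x-y\ne0$. For positive $s\ne t$,

$$\partial_sJ(s,t)\le s^{p-2}(s-t).$$

This is an equality if $s<t$. If $s>t$, it follows from $\varphi(t)\ge t^{p-1}\ge ts^{p-2}$. By symmetry of $J$, the function $\Xi(s,t)=J(s,t)-D(\varphi(s)-\varphi(t))$ satisfies

$$\partial_s\Xi\le s^{p-2}(s-t-D),\qquad\partial_t\Xi\le-t^{p-2}(s-t-D).$$

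Start at $(x',y')$. Increase $s$ if $s-t<D$, or $t$ if $s-t>D$, until $s-t=D$. Then follow that line to $(x,y)$. Both coordinates are nondecreasing on this path, and it meets the diagonal at most once. Hence $\Xi$ is nonincreasing along it, so $\Xi(x,y)\le\Xi(x',y')$. □

*Proof of the theorem.* If $g\ge0$, test Eq. 7 with the negative part of $G_kg$. By Eq. 2, that part vanishes. Thus $G_k$ preserves positivity, and we may assume $g\ge0$.

Let $\mathcal P_T$ be the last partition. Put

$$\phi_k=G_kg,\qquad m_{T+1}=0,\qquad m_k=\max(\phi_k,m_{k+1}),\qquad\psi_k=\varphi(m_k)-\varphi(m_{k+1}).$$

The spaces $\mathcal A_k$ decrease, so $\psi_k\in\mathcal A_k$. The functions $\psi_k$ and $m_k-\phi_k$ are nonnegative and have disjoint supports. By Eqs. 2 and 7,

$$\langle m_k,\psi_k\rangle_M\le\langle\phi_k,\psi_k\rangle_M=\sum_u\tilde d_u\,g(u)\psi_k(u).$$

Define the potential

$$\Psi(m)=\sum_{\{u,v\}\in\mathcal E}W_{uv}J(m(u),m(v))+\frac\tau p\|m\|_p^p.$$

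Apply Lemma 9 on each edge, and $(x^p-x'^p)/p\le x(\varphi(x)-\varphi(x'))$ at each node. This gives $\Psi(m_k)-\Psi(m_{k+1})\le\langle m_k,\psi_k\rangle_M$. Summing over $k$ and using Hölder's inequality,

$$\Psi(m_0)\le\sum_u\tilde d_u\,g(u)\varphi(m_0(u))\le\frac{\|g\|_p\|m_0\|_p^{p-1}}{p-1}.$$

The first claim of Lemma 9 gives $\Psi(m_0)\ge(1+\tau-\gamma)\|m_0\|_p^p/p$. The coefficient is positive exactly when $p>p_\tau$. Since $m_0=\max_k\phi_k$, the theorem follows. □

### A.2 Proof of Theorem 3

Put $p=1/(1-\theta)$ and $g=\mathbf 1_B/\operatorname{vol}(B)$, so that $\|g\|_p=\operatorname{vol}(B)^{-\theta}$. Let $\phi_k=G_kg\ge0$ and $m=\max_k\phi_k$.

Let $E_k$ denote degree-weighted averaging over the blocks of $\mathcal P_k$, and put $\bar m=\max_kE_km$. Doob's inequality states that $\|\bar m\|_p\le\frac p{p-1}\|m\|_p$. Together with Theorem 2, it gives $\|\bar m\|_p\le C\operatorname{vol}(B)^{-\theta}$.

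Fix $k>j$, and let the $k$th merge join $A_k$ and $B_k$, with $\operatorname{vol}A_k\le\operatorname{vol}B_k$. Since $h_k$ is constant on $B$, Eq. 7 gives $h_k(v)=\langle\phi_{k-1},h_k\rangle_M$. Put $\Delta=\phi_{k-1}(A_k)-\phi_{k-1}(B_k)$. The function $\phi_{k-1}-\Delta\mathbf 1_{A_k}$ lies in $\mathcal A_k$ and is therefore orthogonal to $h_k$. Hence

$$|h_k(v)|\le|\Delta|\sqrt{(1+\tau)\operatorname{vol}A_k}.$$

For $u\in A_k$ we have $E_{k-1}m(u)\ge\phi_{k-1}(A_k)$ and $E_km(u)\ge\phi_{k-1}(B_k)/2$. Thus $|\Delta|\le2\bar m(u)$, and

$$|h_k(v)|\le2\sqrt{1+\tau}\sum_{u\in A_k}\frac{\tilde d_u\bar m(u)}{\sqrt{\operatorname{vol}A_k}}.$$

Whenever $u\in A_k$, the volume of its block at least doubles. So $\sum_{k:u\in A_k}(\operatorname{vol}A_k)^{-1/2}\le4\tilde d_u^{-1/2}$. Using $\tilde d_u^{1/2}\le\tilde d_u^{1/p}$ and Hölder's inequality,

$$\sum_{k>j}|h_k(v)|\le C\sum_u\tilde d_u^{1/p}\bar m(u)\le CN^\theta\|\bar m\|_p\le C\big(N/\operatorname{vol}B\big)^\theta.\qquad\square$$

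### A.3 Proof of Theorem 5

Write $\nu=\operatorname{vol}(\mathcal S)$ and $X=N^\theta\nu^{1/2-\theta}\ge1$. Suppose $\mathcal S$ is not recovered. Let merge $T+1$ be the first to contract a boundary edge, say $e'$. Then $\mathcal S$ is a union of at least two blocks of $\mathcal P_T$. By connectedness, some internal edge $e$ joins two of them, and it is a candidate at every step up to $T+1$.

Put $z_k=|\nabla_eF_k|$. The greedy rule and Eq. 4 give

$$|a_k|\le z_{k-1}/\sqrt{R_{k-1}(e)}\qquad(k\le T+1).\tag{8}$$

For an endpoint $x$ of $e$ and $k\le T$, let $\nu_k(x)\le\nu$ be the volume of its block in $\mathcal P_k$. By Eqs. 3, 5 and 8,

$$z_k\le z_{k-1}\Big(1+\sqrt{1+\tau}\sum_{x\in e}\sqrt{\nu_{k-1}(x)}\,|h_k(x)|\Big).$$

For each $i\ge0$, the steps $k\le T$ with $2^{-i-1}\nu<\nu_{k-1}(x)\le2^{-i}\nu$ form an interval. Apply Theorem 3 at the start of each nonempty interval. Since $\theta<1/2$,

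$$\sum_{k\le T}\sqrt{\nu_{k-1}(x)}\,|h_k(x)|\le C\sum_{i\ge0}(2^{-i}\nu)^{1/2}\Big(\frac{2^{i+1}N}\nu\Big)^\theta\le CX.$$

Hence $z_k\le e^{CX}z_0$ for $k\le T$. Eq. 5 gives $z_0^2\le2s_0(e)/\tau$, so Eqs. 5 and 8 give $|a_k|\le C\sqrt\nu\,e^{CX}\sqrt{s_0(e)}$ for $k\le T+1$.

Since $\nabla_{e'}F_{T+1}=0$, Corollary 4 at both ends of $e'$ yields

$$|\nabla_{e'}F|\le CN^\theta\sqrt\nu\,e^{CX}\sqrt{s_0(e)}.$$

One end of $e'$ lies in $\mathcal S$, so $1/R_0(e')\le(1+\tau)\nu$. Therefore $s_0(e')\le C\nu^2N^{2\theta}e^{2CX}s_0(e)$. The logarithm of this factor is $O(X)$, which contradicts the margin once its constant is large enough. □

### A.4 Proofs of Theorem 6 and Corollary 7

**Parameters.** Put $p=1/(1-\theta)<p_\tau$. As $\omega\to0$,

$$\omega\sum_{j\ge1}\big((1+\tau)(1+j\omega)\big)^{-p}\longrightarrow\frac1{(p-1)(1+\tau)^p}>1.$$

Fix $\omega$, the reciprocal of a positive integer, for which the left side exceeds one. If $\theta<\theta^\circ_\tau$, take $\omega=1$; the left side is then $(\zeta(p)-1)(1+\tau)^{-p}>1$. By truncating the series, choose an integer $b\ge2$ and then $\xi>1$ such that

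$$\beta_j=\frac1{\xi(1+\tau)(1+j\omega)}\qquad\text{satisfy}\qquad\omega\sum_{j=1}^b\beta_j^p=1.\tag{9}$$

Let $\eta\in(0,1)$ be a parameter tending to zero, and put

$$r=\Big\lceil\frac{\ln(1/\eta)}{\ln(1+\tau)}\Big\rceil,\qquad w_*=\Big\lceil\frac{3b+1}{\xi-1}\Big\rceil,\qquad w_0=w_*\omega^{-r}.$$

**The tree.** The group is $\mathcal S=\{u_1,u_2\}$, and $u_1$ is the root. An edge $e_{\mathcal S}$ joins $u_1$ to $u_2$, and an edge $e_\partial$ joins $u_2$ to a first *center*. Both have weight $w_0$.

Every center carries a pair $(w,\pi)$, where $w$ is the weight of the edge to its parent. The first center carries $(w_0,1)$, and the tree grows by two rules.

- If $\pi>\eta$, the center has $b$ children, called *satellites*. The $j$th satellite has one child, a center carrying $(\omega w,\beta_j\pi)$.
- If $\pi\le\eta$, the center is a *hub*. It has $w$ children, all leaves.

Edges from a center to its children are *links*, and have weight $\delta\in\{0,1\}$. When $\delta=0$, links remain admissible merges and Eq. 1 remains an inner product. We make $\delta$ positive at the end.

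There are at most $r$ generations of non-hub centers, so every $w$ is an integer at least $w_*$. A center together with its first $j$ satellites has volume at most

$$w(1+j\omega)+3b+1\le\xi w(1+j\omega).\tag{10}$$

A hub together with its leaves has volume at most $5w$.

By Eq. 9, $\sum_{\rm hubs}w\pi^p=w_0$. Every hub has $\beta_b\eta<\pi\le\eta$. The number of leaves is $\sum_{\rm hubs}w$, and $N$ is at most seven times this number. Also $\nu:=\operatorname{vol}(\mathcal S)=3w_0+2$. Consequently

$$c\eta^{-p}\le N/\nu\le C\eta^{-p},\qquad\sum_{\rm hubs}w\pi\ge w_0\eta^{1-p}\ge cw_0(N/\nu)^\theta.\tag{11}$$

If $\omega=1$, all weights and numbers of neighbors are bounded independently of $\eta$.

**The schedule.** List the links as $e_1,\dots,e_T$ in depth-first preorder, visiting satellites in the order $1,\dots,b$. Put $e_{T+1}=e_\partial$ and $e_{T+2}=e_{\mathcal S}$. Contracting the edges in this order defines $\mathcal P_k$ and $h_k$. We will build a target for which Ward's rule follows this schedule through step $T+1$, and thus misses $\mathcal S$.

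Orient each $\nabla_e$ as parent minus child. Choose signs so that $\nabla_{e_k}h_k>0$ for $k\le T$ and $\nabla_{e_\partial}h_{T+1}<0$.

**Shape of the eliminated directions.** Fix a link $e_k=(x,y)$. The blocks of $\mathcal P_{k-1}$ form a tree; let $B_x$ and $B_y$ be those containing $x$ and $y$. For any other block $B$, let $B^+$ be its neighbor toward $e_k$, and let $w_B$ be the weight of the edge between them. Solving the equations $\langle h_k,\mathbf 1_B\rangle_M=0$ from the outermost blocks inward gives $h_k(B)=\rho_Bh_k(B^+)$, where

$$\rho_B=\frac{w_B}{w_B+\sigma_B},\qquad\sigma_B=\tau\operatorname{vol}B+\sum_{A:\,A^+=B}w_A(1-\rho_A).$$

In particular,

$$\frac{w_B}{(1+\tau)\operatorname{vol}B}\le\rho_B\le\frac1{1+\tau}.\tag{12}$$

Define $\sigma_{B_x}$ and $\sigma_{B_y}$ by the same formula. Orthogonality to $\mathbf 1_{B_x\cup B_y}$ gives $\sigma_{B_x}h_k(x)+\sigma_{B_y}h_k(y)=0$, so

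$$h_k(x)=\frac{\sigma_{B_y}}{\sigma_{B_x}+\sigma_{B_y}}\sqrt{R_{k-1}(e_k)}>0.\tag{13}$$

On the side of $x$, therefore, $h_k$ is nonnegative and nonincreasing away from $e_k$. This has two consequences.

- (S1) If $k\le i\le T$ and $e_i$ is not strictly below $e_k$, then $\nabla_{e_i}h_k\ge0$. Indeed, in preorder $e_i$ is not above $e_k$ either.
- (S2) Both $\nabla_{e_\partial}h_k\le0$ and $\nabla_{e_{\mathcal S}}h_k\le0$.

**Total pull on the group.** Put $y_k=\sqrt{w_0}\,|\nabla_{e_{\mathcal S}}h_k|$ if $e_k$ is a leaf link, and $y_k=0$ for other links. Since $\|h_k\|_M=1$, we have $y_k\le1$.

Let $e_k$ be a leaf link at a hub $x$ carrying $(w,\pi)$. Then $\sigma_{B_y}\ge\tau$, $\sigma_{B_x}+\sigma_{B_y}\le5(1+\tau)w$, and $R_{k-1}(e_k)\ge1/(2+2\tau)$. So Eq. 13 gives $h_k(x)\ge c/w$.

Each block strictly between $B_x$ and $\{u_2\}$ consists of a center and its first $j$ satellites, where the path to $x$ uses the $j$th. By Eqs. 10 and 12, its ratio $\rho$ is at least $\omega\beta_j$. These lower bounds multiply to $\pi w/w_0$. Eq. 12 also gives $\rho_{\{u_2\}}\ge c$ and $1-\rho_{\{u_1\}}\ge c$. Thus

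$$h_k(u_2)\ge|\nabla_{e_{\mathcal S}}h_k|\ge c\pi/w_0.\tag{14}$$

The hub has $w$ leaves, so Eq. 11 gives

$$\sum_{k\le T}y_k\ge cN^\theta\nu^{1/2-\theta}.\tag{15}$$

**Labels.** Each of $e_1,\dots,e_{T+1}$ receives a label, which will index a coordinate of the target. The leaf links and $e_\partial$ get label $0$. If $\delta=1$, every other link gets its own label. If $\delta=0$, the other links are labeled by the generation of their center, from $1$ to at most $r$. Let $q$ be the number of labels used. When $\delta=0$, we have $q\le r+1\le C\log N$.

*Claim.* For each $i\le T+1$ and each label, the numbers $\nabla_{e_i}h_k$, over those $k\le i$ with that label, do not take both signs.

For $i=T+1$ this follows from (S2) and the sign of $h_{T+1}$. For $i\le T$, (S1) shows that a negative value comes from a link $e_k$ strictly above $e_i$, which is not a leaf link. If $\delta=1$, no other edge has its label.

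If $\delta=0$, the links $e_{k+1},\dots,e_i$ lie below $e_k$ and so have other labels. An earlier link $e_j$ with the same label is separated from $e_i$ by $e_k$, which at step $j$ is uncontracted and has weight zero. The corresponding ratio $\rho$ vanishes, so $\nabla_{e_i}h_j=0$. This proves the claim.

**The embedding.** Fix $1/2\le\lambda_1<\dots<\lambda_{T+1}<1$ and define

$$z_0=1,\qquad z_k=z_{k-1}(1+\lambda_ky_k)\quad(k\le T),\qquad\alpha_k=\lambda_k\sqrt{w_0}\,z_{k-1}\quad(k\le T+1).$$

The $\alpha_k$ increase strictly. For $k\le T+1$, let $a_k\in\mathbb R^q$ be $\alpha_k$ times the coordinate vector of the label of $e_k$. Put $H=\sum_{k\le T+2}h_ka_k$. Here $a_{T+2}$ is chosen so that $\nabla_{e_{\mathcal S}}H$ is the coordinate vector of label $0$, which is possible because $\nabla_{e_{\mathcal S}}h_{T+2}\ne0$.

For now, compute the scores in Eq. 4 with $H$ in place of $F$. Fix $0\le k\le T$. Then $s_k(e_{k+1})=\alpha_{k+1}^2$. By (S2), coordinate $0$ of $\nabla_{e_{\mathcal S}}Q_kH$ equals $1+\sum_{j\le k}\lambda_jy_jz_{j-1}=z_k$. Hence Eq. 5 gives

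$$s_k(e_{\mathcal S})\ge w_0z_k^2>\alpha_{k+1}^2.$$

For $k<i\le T+1$, the functional $\nabla_{e_i}$ vanishes on $\mathcal A_i$. Parseval's identity and the claim give

$$R_k(e_i)=\sum_{j=k+1}^i(\nabla_{e_i}h_j)^2,\qquad|\nabla_{e_i}Q_kH|^2\ge\sum_{j=k+1}^i\alpha_j^2(\nabla_{e_i}h_j)^2.\tag{16}$$

The term $j=i$ is nonzero, so $s_k(e_i)>\alpha_{k+1}^2$ when $i>k+1$. Thus $e_{k+1}$ is the unique cheapest scheduled edge.

**The margin.** Eq. 5 gives $s_0(e_{\mathcal S})\le2(1+\tau)w_0$. Keeping only the last term in Eq. 16 and using Eq. 5 again,

$$s_0(e_\partial)\ge w_0R_T(e_\partial)\,\alpha_{T+1}^2\ge\frac{w_0z_T^2}{12(1+\tau)}.$$

Since $\ln(1+y/2)\ge y/3$ on $[0,1]$, we have $\ln z_T\ge\frac13\sum_ky_k$. By Eq. 15, the ratio $s_0(e_\partial)/s_0(e_{\mathcal S})$ exceeds $\exp(cN^\theta\nu^{1/2-\theta})$ for small $\eta$.

**Normalization.** It remains to make the coordinates orthonormal and the unscheduled edges expensive. There is one unscheduled edge per satellite, so $\dim\mathcal A_{T+2}\ge q$. Choose $Y:\mathcal V\to\mathbb R^q$ with $M$-orthonormal coordinates in $\mathcal A_{T+2}$, one of which takes distinct values on distinct blocks. For small $\epsilon>0$, set

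$$F=\epsilon H+\Big(I-\epsilon^2\sum_ka_ka_k^\top\Big)^{1/2}Y.$$

The coordinates of $F$ are $M$-orthonormal. On scheduled edges $\nabla_eY=0$, so their scores are those above multiplied by $\epsilon^2$. On an unscheduled edge, $s_k(e)\to|\nabla_eY|^2/R_k(e)>0$ as $\epsilon\to0$. For small $\epsilon$, Ward's rule therefore contracts $e_1,\dots,e_{T+1}$ in order, and $\mathcal S$ is not recovered.

The choice $\delta=1$ gives positive integer weights. If $\delta=0$, keep the span of the coordinates of $F$ fixed and increase $\delta$ slightly. The finitely many scores involved are continuous in $\delta$, and all comparisons were strict, so they persist. This proves Theorem 6. □

*Proof of Corollary 7.* Run the construction with $\delta=1$ and an exponent $\theta'\in(\theta,\theta_\tau)$. Since $N/\nu\to\infty$, it refutes Theorem 5 at $\theta$.

Next repeat it with $\alpha_k=\lambda_k$. Coordinate $0$ of $\nabla_{e_{\mathcal S}}Q_kH$ is still at least one, so the merge order is unchanged. The first $T$ scores are below $t=\epsilon^2$. By Eqs. 11 and 14,

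$$|F(u_2)-F_T(u_2)|\ge c\sqrt t\,(N/\tilde d_{u_2})^{\theta'}.$$

This refutes Corollary 4 at $\theta$, and hence Theorem 3. Finally, App. A.2 derives Theorem 3 at $\theta$ from a maximal inequality at $p=1/(1-\theta)$ with any finite constant, so no such inequality holds. □

### A.5 Proof of Proposition 8

The denominator of the raw score lies between $\tau$ and $2+\tau$ times $1/\operatorname{vol}A+1/\operatorname{vol}B$. Let $s$ be the largest initial raw score of an internal edge, and let $\nu=\operatorname{vol}(\mathcal S)$. By connectedness, any two responses in $\mathcal S$ are within $|\mathcal S|\sqrt{2(2+\tau)s}$ of each other. Any two blocks inside $\mathcal S$ therefore have raw score at most

$$t=\frac{(2+\tau)|\mathcal S|^2\nu s}{2\tau}.$$

Suppose $\mathcal S$ is never formed. Then every merge, up to and including the first one across its boundary, has score at most $t$.

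Fix a node, and let $\nu_1<\nu_2<\cdots$ be the volumes of its successive blocks during these merges, so that $\nu_j\ge j$. Its $j$th merge moves its block mean by at most $\sqrt{(2+\tau)t\,(1/\nu_j-1/\nu_{j+1})}$. By Cauchy–Schwarz and summation by parts,

$$\sum_j\sqrt{\frac1{\nu_j}-\frac1{\nu_{j+1}}}\le\Big(\sum_j\frac1j\Big)^{1/2}\Big(\sum_j\frac1{\nu_j}\Big)^{1/2}\le1+\ln N.$$

The ends $x,y$ of the contracted boundary edge finish with the same block mean. Hence $|\ell(x)-\ell(y)|^2\le4(2+\tau)t(1+\ln N)^2$. The initial raw score of that edge is at most $\nu/\tau$ times this quantity, which equals

$$2\big((1+2/\tau)\,|\mathcal S|\,\nu\,(1+\ln N)\big)^2s.$$

This contradicts the raw margin. □
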